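# Minimax Rates for the Mean and the White-Noise Variance of a Functional Variance Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional variance process $V$ describes the subject-specific log variance of the noise in a sample of curves. We determine how accurately its mean function $\mu_V$ and the variance $\sigma_W^2$ of the accompanying white noise can be estimated when the error law is unknown. There are $n$ curves on a common, nearly equispaced grid of $m$ points. The signal and log-variance trajectories lie in Hölder balls of orders $\alpha$ and $\beta$. The errors are symmetric, with bounded variance and a density in a Hölder ball of order $\gamma$. Put $\rho_m=\{m^{\alpha}(\log m)^{\alpha+1}\}^{-(\gamma+1)/(2\alpha+1)}$. We construct estimators with risks of order
$$n^{-1/2}+\{\log n/(nm)\}^{\beta/(2\beta+1)}+m^{-\beta}+m^{-2\alpha}+\rho_m$$
for $\mu_V$ in the supremum norm, and
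$$(nm)^{-1/2}+m^{-2\beta}+m^{-2\alpha}+\rho_m\log m$$
for $\sigma_W^2$. Both rates are minimax, logarithms included, if $\gamma>1/2$, the balls are large enough, and $n$ grows at most polynomially in $m$.

KEY WORDS: Bias reduction; Functional data analysis; Minimax lower bound; Unknown error distribution; Variance function.

## 1. INTRODUCTION

In heteroscedastic nonparametric regression, the variance function must be estimated in the presence of an unknown mean. Hall and Carroll (1989) studied the resulting loss. Wang, Brown, Cai, and Levine (2008) showed that, for $m$ equispaced observations, an $\alpha$-Hölder mean adds a term $m^{-2\alpha}$ to the minimax error.

For a sample of curves, each subject may have its own variance function. Müller, Stadtmüller, and Yao (2006), hereafter MSY, modeled the log squared errors as a smooth random process $V$ plus white noise $W$. They estimated the components by smoothing each curve and analyzing the log squared residuals. For twice differentiable trajectories, their main result (Theorem 2) gives
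$$\sup_t|\hat\mu_V(t)-\mu_V(t)|=O_p\Big(b_S^2+\frac1{\sqrt m\,b_S}+\frac1{\sqrt n\,b_V}\Big),$$
where $b_S$ and $b_V$ are bandwidths, with similar bounds for the covariance of $V$ and for $\sigma_W^2$. Under their bandwidth conditions, these bounds are at best $m^{-1/3}+n^{-1/3}$ for $\mu_V$ and $m^{-1/3}+n^{-1/4}$ for $\sigma_W^2$.

The case where a process is observed directly, with additive noise, is now well understood. See Li and Hsing (2010), Cai and Yuan (2011), and, for optimal uniform rates on a common grid, Berger, Hermann, and Holzmann (2023) and Berger and Holzmann (2024). Those results do not apply to $V$, because the errors are not observed. The closest recent work is by Chou and Chiou (2026, Proposition 1). They bound the root mean squared error of the log squared residuals by a quantity of order at best $m^{-2/5}$. Their condition on $W$ forces the error density to vanish at the origin, which excludes Gaussian errors.

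We replace the bounds of MSY for $\mu_V$ and $\sigma_W^2$ by the rates in the abstract, assuming that the unknown error density is Hölder of order $\gamma>0$. For $\gamma>1/2$ and $n$ polynomial in $m$, we prove that no estimator does better. The main new feature is the term $\rho_m$. It shows that the error density can be resolved near the origin down to the scale $1/T_m$, and no further, where
$$T_m=\{m^\alpha(\log m)^{\alpha+1}\}^{1/(2\alpha+1)},\qquad \rho_m=T_m^{-1-\gamma}.\tag{1}$$
This scale is finer, by a power of $\log m$, than the accuracy with which a single curve can be estimated. We do not treat the covariance of $V$.

Several of our tools are borrowed:

- Expansion around a pilot estimate, with the powers of its error estimated from independent data, follows Robins, Li, Tchetgen, and van der Vaart (2008) and Koltchinskii and Li (2023).
- Logarithmic gains from polynomials of growing degree appear in Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).
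- Our truncation of multiscale products is the rule of Smolyak (1963). Robins et al. use a related truncation.
- The lower bounds use the idea of hiding noise in a rough mean (Wang et al. 2008) and the oscillating perturbations of deconvolution theory (Fan 1991).

Section 2 sets out the model and Section 3 the estimators. The results are in Section 4 and further remarks in Section 5. Details of the estimators, the assumptions, and the proofs are given in Appendixes A, B, and C.

## 2. DECOMPOSING THE OBSERVATIONS

For $i=1,\dots,n$ and $j=1,\dots,m$ we observe
$$X_{ij}=S_i(t_j)+R_{ij},\qquad R_{ij}=\exp\{V_i(t_j)/2\}\,\varepsilon_{ij}.\tag{2}$$
The pairs of trajectories $(S_i,V_i)$ are iid, with arbitrary dependence between $S_i$ and $V_i$. The $\varepsilon_{ij}$ are iid, symmetric, and independent of the trajectories. With $W_{ij}=\log\varepsilon_{ij}^2$,
$$Z_{ij}=\log R_{ij}^2=V_i(t_j)+W_{ij},\qquad EW_{ij}=0,\qquad \operatorname{var}(W_{ij})=\sigma_W^2 .\tag{3}$$
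This is the model of MSY. Our targets are $\mu_V(t)=EV_i(t)$ and $\sigma_W^2$.

Let $\mathcal P=\mathcal P(\alpha,\beta,\gamma,B)$ be the class of laws satisfying (A2) and (A3) of Appendix B. In this class $S_i$, $V_i$, and the density of $\varepsilon_{ij}$ have Hölder norms of orders $\alpha$, $\beta$, and $\gamma$ at most $B$, and $E\varepsilon_{ij}^2\le B$.

Differencing neighboring observations nearly removes $S_i$, but it replaces one error by a combination of several. When the error law is unknown, this changes the mean and the variance of the log square by unknown amounts. Smoothing avoids that difficulty, but its error is then passed through the singularity of the logarithm.

## 3. ESTIMATION OF MODEL COMPONENTS

We construct pseudo-responses $\hat Z_{ij}$ and $\hat Q_{ij}$ whose conditional means are close to those of $Z_{ij}$ and $Z_{ij}^2$. Let $\ell(x)=(\log x^2)^v$, with $v=1$ for $\hat Z_{ij}$ and $v=2$ for $\hat Q_{ij}$. The steps are as follows; Appendix A has the details.

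1. Split $\ell$ into components $\ell_u$ with frequencies at most $u=1,2,4,\dots$. Retain those with $u$ below a small multiple of $T_m$.
2. For each $u$, compute a robust pilot estimate $Y$ of $S_i(t_j)$ from about $u^2/\log u$ neighboring observations.
3. Expand $\ell_u(R_{ij})$ around $X_{ij}-Y$ in powers of $Y-S_i(t_j)$. Estimate these powers from other neighbors, using windows of several lengths. Summing over $u$ gives the pseudo-response.
4. Smooth the $\hat Z_{ij}$ across subjects to obtain $\hat\mu_V$.
5. Combine the $\hat Z_{ij}$ and $\hat Q_{ij}$ in a difference-based statistic to obtain $\hat\sigma_W^2$.

The form of (1) comes from Step 3. A window of $k$ points has variance of order $1/k$ and bias of order $(k/m)^\alpha$. The correction at frequency $u$ works as long as $u^2/k$ and $u(k/m)^\alpha$ are both below a small multiple of $\log u$. Eliminating $k$ gives $u\lesssim T_m$.

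## 4. ASYMPTOTIC RESULTS

Throughout, the design satisfies (A1). In Theorems 1 and 2, $\alpha,\beta,\gamma>0$ and $B\ge1$ are arbitrary, and $C$ and $m_0$ depend only on these four numbers. We write $E_*$ and $\operatorname{var}_*$ for moments given all the trajectories.

The first result shows that the pseudo-responses have small bias, and that their weighted sums vary no more than sums of uncorrelated variables.

**Theorem 1.** *For every law in $\mathcal P$, all $m\ge m_0$, all $i,j$, and all real $w_1,\dots,w_m$,*
$$|E_*\hat Z_{ij}-V_i(t_j)|\le C(m^{-2\alpha}+\rho_m),$$
$$|E_*\hat Q_{ij}-V_i(t_j)^2-\sigma_W^2|\le C(m^{-2\alpha}+\rho_m\log m),$$
$$\operatorname{var}_*\Big(\sum_jw_j\hat Z_{ij}\Big)+\operatorname{var}_*\Big(\sum_jw_j\hat Q_{ij}\Big)\le C\sum_jw_j^2 .$$

Define
$$r_\mu=n^{-1/2}+\Big(\frac{\log n}{nm}\Big)^{\beta/(2\beta+1)}+m^{-\beta}+m^{-2\alpha}+\rho_m,$$
$$r_\sigma=(nm)^{-1/2}+m^{-2\beta}+m^{-2\alpha}+\rho_m\log m .$$

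**Theorem 2.** *For all $n\ge2$ and $m\ge m_0$,*
$$\sup_{\mathcal P}E\|\hat\mu_V-\mu_V\|_\infty\le Cr_\mu,\qquad \sup_{\mathcal P}E|\hat\sigma_W^2-\sigma_W^2|\le Cr_\sigma .$$

**Theorem 3.** *Let $\alpha,\beta,A>0$, $\gamma>1/2$, and $B\ge B_0(\alpha,\beta,\gamma)$. There are $c>0$ and $m_0$, depending only on $\alpha,\beta,\gamma,A,B$, such that for $m\ge m_0$ and $2\le n\le m^A$,*
$$\inf_{\tilde\mu}\sup_{\mathcal P}E\|\tilde\mu-\mu_V\|_\infty\ge cr_\mu,\qquad \inf_{\tilde\sigma^2}\sup_{\mathcal P}E|\tilde\sigma^2-\sigma_W^2|\ge cr_\sigma ,$$
*where the infima are over all estimators. If the terms containing $\rho_m$ are deleted, the bounds hold for all $\gamma>0$ and $n\ge2$.*

The first three terms of $r_\mu$ are those that arise when the $Z_{ij}$ are observed (cf. Berger et al. 2023). The last two are the cost of the unknown $S_i$. Of these, $\rho_m$ has the larger order exactly when $\gamma<4\alpha+1$. The restriction $n\le m^A$ covers the setting of MSY, whose bandwidth conditions imply $n=o(m^3)$.

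Twice differentiable trajectories correspond to $\alpha=\beta=2$. The comparison is then as follows.

| Target | Best bound of MSY | Theorem 2 |
|---|---|---|
| $\mu_V$ | $n^{-1/3}+m^{-1/3}$ | $n^{-1/2}+\{\log n/(nm)\}^{2/5}+m^{-2}+(m^2\log^3m)^{-(\gamma+1)/5}$ |
| $\sigma_W^2$ | $n^{-1/4}+m^{-1/3}$ | $(nm)^{-1/2}+m^{-4}+(m^2\log^3m)^{-(\gamma+1)/5}\log m$ |

For every $\gamma>0$ the new bounds are of smaller order. If also $\gamma=2$ and $B\ge B_0$, then $\mu_V$ can be estimated at the rate $n^{-1/2}$, uniformly over $\mathcal P$, if and only if $n=O\{m^{12/5}(\log m)^{18/5}\}$.

## 5. CONCLUDING REMARKS

We use only two moments of the errors, whereas MSY use four. On the other hand, MSY do not impose our Hölder condition on the error density. Some condition of this kind is unavoidable. If it is replaced by bounds on $E\varepsilon^4$ and $EW^4$, and $B$ is large, then the minimax risk for $\mu_V$ is at least $c(\log m)^{-3}$ for every $n$. This is shown at the end of Appendix C.

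The estimators depend on $\alpha,\beta,\gamma,B$, and we have not studied adaptation. We also do not know whether the terms containing $\rho_m$ are sharp when $\gamma\le1/2$ or when $n$ grows faster than every power of $m$.

## APPENDIX A: ESTIMATION PROCEDURES

*Interpolation.* Let $r=\lceil\max(\alpha,\beta)\rceil$. Take an arithmetic progression of indices $j_1,j_2,\dots$ and an integer $K\ge1$. For $\nu=1,\dots,K$, let $y_\nu$ be the polynomial of degree less than $r$ that interpolates the data at the design points with indices $j_\nu,j_{\nu+K},\dots,j_{\nu+(r-1)K}$. We call $y_1,\dots,y_K$ the $K$ interpolants, and their average the $K$-fit.

*Frequency components.* Let $\kappa$ be an even Schwartz function whose Fourier transform equals 1 on $[-1/2,1/2]$ and 0 outside $[-1,1]$. Put $\kappa_u(x)=u\kappa(ux)$ and
$$\ell_1=\ell*\kappa,\qquad \ell_u=\ell*(\kappa_u-\kappa_{u/2}),\quad u=2,4,8,\dots.$$
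Let $\eta=\min(\gamma,1/2)/2$. For small constants $\theta,\theta'\in(0,1)$, chosen in Appendix C, put
$$T=\theta'T_m,\quad p_0=\lceil2\alpha\log_2m\rceil,\quad k=\Big\lceil\frac{u^2}{\theta\log 2u}\Big\rceil,\quad J=1+\lfloor\eta\log_2u\rfloor .$$
The dependence of $k$, $J$, and the statistics below on $u$ is suppressed.

*Pseudo-responses.* Fix $i$, $j$, and a dyadic $u\le T$. The $\nu$th neighbor of $j$ is $j+(r+1)\nu$ if $j\le m/2$, and $j-(r+1)\nu$ otherwise. We divide the neighbors into three groups and evaluate all fits at $t_j$.

(a) Form the $k$ interpolants from the neighbors $\nu=1,4,7,\dots$. Let $\psi(x)=\max\{-H,\min(x,H)\}$, where $H$ is a large constant. The pilot $Y$ is the largest $y\in[-B,B]$ with $\sum_{\nu\le k}\psi\{y_\nu(t_j)-y\}\ge0$, and $Y=-B$ if there is none. This is the estimator of Huber (1964).

(b) Let $Y^*$ be the $\lceil k2^{-J}\rceil$-fit from the neighbors $\nu=2,5,8,\dots$.

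(c) For $1\le a\le p\le p_0$ and $0\le l<J$, let $Y_{p,a,l}$ be the $\lceil k2^{-l}/p\rceil$-fit from the neighbors $\nu=3a,\,3(a+p),\,3(a+2p),\dots$.

Set $Y_{p,a,-1}=Y$, $Y_{p,a,J}=Y^*$, and $\hat\Delta_{p,a,l}=Y_{p,a,l-1}-Y_{p,a,l}$ for $0\le l\le J$. Define $\Pi_0=1$ and
$$\Pi_p=\sum_{l_1+\dots+l_p\le J}\ \prod_{a=1}^p\hat\Delta_{p,a,l_a},\qquad U_{j,u,p}=\frac{\ell_u^{(p)}(X_{ij}-Y)}{p!}\,\Pi_p ,\tag{A.1}$$
where all $l_a\ge0$. The pseudo-response is $\sum_{u\le T}\sum_{p=0}^{p_0}U_{j,u,p}$.

The term $U_{j,u,p}$ uses only indices within $C(k+p)=o(m)$ of $j$, so it is defined for large $m$. It also uses only indices congruent to $j$ modulo $r+1$.

*The mean function.* Let $2^L$ be the largest power of 2 not exceeding
$$\min\{m/(2Br),\ n^{1/(2\beta)},\ (nm/\log n)^{1/(2\beta+1)}\}.$$
For $0\le l\le L$, divide $[0,1]$ into $2^l$ equal cells. For $z\in\mathbb R^m$, define $\mathcal A_lz$ on each cell as the $K$-fit to $z$ from the consecutive indices in that cell, with $K$ as large as possible. Put $\mathcal A_{-1}=0$ and $\hat Z_i=(\hat Z_{ij})_{j\le m}$.

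Choose $r$ equispaced interior points in each cell of level $l$. Divide the subjects into $2l+3$ groups of size $\lfloor n/(2l+3)\rfloor$, discarding any remainder. At each chosen point $x$, take the median of the group means of
$$N_{i,l}(x)=\{(\mathcal A_l-\mathcal A_{l-1})\hat Z_i\}(x).$$
This is the median of means of Nemirovsky and Yudin (1983). Interpolate these medians on each cell by a polynomial of degree less than $r$, and sum over $l\le L$ to obtain $\hat\mu_V$. If $n<2L+3$, put $\hat\mu_V=0$.

*The white-noise variance.* Form $M=\lfloor m/(r+1)\rfloor$ disjoint blocks $\mathcal B_b$ of $r+1$ consecutive indices. As in Gasser, Sroka, and Jennen-Steinmetz (1986), choose weights on each block with $\sum d_j^2=1$ and $\sum d_jt_j^\nu=0$ for $0\le\nu<r$. Put
$$\hat\sigma_W^2=\frac1{nM}\sum_{i=1}^n\sum_{b=1}^M\Big\{\sum_{j\in\mathcal B_b}d_j^2\hat Q_{ij}+\sum_{j\ne j'\in\mathcal B_b}d_jd_{j'}\hat Z_{ij}\hat Z_{ij'}\Big\}.\tag{A.2}$$

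## APPENDIX B: ASSUMPTIONS AND NOTATION

For $s>0$, let $\|g\|_{C^s}$ be the sum of the supremum norms of the derivatives of $g$ of orders $0,\dots,\lceil s\rceil-1$, plus the Hölder constant of order $s-\lceil s\rceil+1$ of the last of these.

**(A1)** $0=t_1<\dots<t_m=1$, and $1/(Bm)\le t_{j+1}-t_j\le B/m$.

**(A2)** The pairs $(S_i,V_i)$ are iid, with $\|S_i\|_{C^\alpha}\le B$ and $\|V_i\|_{C^\beta}\le B$ almost surely.

**(A3)** The $\varepsilon_{ij}$ are iid and independent of the trajectories. They have a symmetric density $f$ with $\|f\|_{C^\gamma}\le B$, and $E\varepsilon_{ij}^2\le B$, $E\log\varepsilon_{ij}^2=0$.

The constants $c,C>0$ may change from line to line, and $m$ is always sufficiently large. We put $\lambda_u=(\log2u)^{v-1}$.

We use the following property of interpolation. Suppose that the progression has step $s$ and that $|t-t_{j_1}|\le CsK/m$. The nodes of each interpolant are then within $CsK/m$ of $t$ and at least $sK/(Bm)$ apart, so the Lagrange weights at $t$ are bounded. Together with Taylor's theorem, this gives:

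**(I)** The $K$-fit at $t$ is a linear combination of $rK$ data values with weights at most $C/K$ in absolute value. If the data are values of $g$, with $\|g\|_{C^\tau}\le B$ and $\tau\in\{\alpha,\beta\}$, then every interpolant is within $C(sK/m)^\tau$ of $g(t)$ at $t$.

## APPENDIX C: PROOFS

Until the end of the proof of Theorem 1, we condition on the trajectories, drop the index $i$, and write $E$ for $E_*$.

**Lemma C.1.** *Let $g_u(y)=E\ell_u(R_j+y)$. Then $g_u$ is even and $\sum_ug_u(0)=E\ell(R_j)$. For all $p\ge0$ and $|y|\le2B$,*
$$|g_u^{(p)}(y)|\le C\lambda_uu^{p-1-\gamma},\qquad E\{\ell_u^{(p)}(R_j+y)^2\}\le C\lambda_u^2u^{2p-1},$$
*with $C$ independent of $p$.*

*Proof.* The density of $R_j$ is symmetric and has bounded $C^\gamma$ norm. Since $\ell_u$ is even, so is $g_u$.

Put $\psi_v=(\log x^2)^v*(\kappa-\kappa_{1/2})$. The Fourier transform of $(\log x^2)^v$ is smooth away from zero, and that of $\kappa-\kappa_{1/2}$ is supported in $\{1/4\le|\omega|\le1\}$. Hence $\psi_v$ is a Schwartz function with all moments zero. For $u\ge2$, a change of variables gives
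$$\ell_u(x)=\psi_1(ux)\quad(v=1),\qquad \ell_u(x)=\psi_2(ux)-4(\log u)\psi_1(ux)\quad(v=2).$$
A Taylor expansion of the density of $R_j$ at $-y$ now yields $\|g_u\|_\infty\le C\lambda_uu^{-1-\gamma}$. Also $\int\ell_u^2\le C\lambda_u^2/u$.

Both $g_u$ and $\ell_u$ have spectrum in $[-u,u]$. Bernstein's inequality gives $\|g_u^{(p)}\|_\infty\le u^p\|g_u\|_\infty$, and Plancherel's theorem gives $\int(\ell_u^{(p)})^2\le u^{2p}\int\ell_u^2$. As the density is bounded, both claims follow for $u\ge2$.

For $u=1$, note that $\ell$ is the sum of an integrable function and a function with bounded derivative. Thus $\ell_1'$ is bounded and $|\ell_1(x)|\le C(1+|x|)$. Apply Bernstein's inequality to $\ell_1'$ for $p\ge1$, and use $ER_j^2\le C$ for $p=0$.

Finally, the partial sums of $\sum_ug_u(0)$ are $(F*\kappa_u)(0)$, where $F(y)=E\ell(R_j+y)$ is continuous and grows at most linearly. They therefore converge to $F(0)$. ∎

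Fix $u\le T$. Write
$$D=Y-S(t_j),\qquad b_{p,a,l}=EY_{p,a,l}-S(t_j),\qquad b^*=EY^*-S(t_j).$$
Note that $|D|\le2B$. By (I), for $0\le l\le J$,
$$|b_{p,a,l}|\le C\{(k2^{-l}+p)/m\}^\alpha,\qquad \operatorname{var}(Y_{p,a,l})\le Cp2^l/k .\tag{C.1}$$
Let $\Delta_{p,a,l}=E(\hat\Delta_{p,a,l}\mid Y)$ for $l\le J$, and put $\Delta_{p,a,J+1}=b^*$. Then
$$\Delta_{p,a,0}=D-b_{p,a,0},\qquad \sum_{l=0}^{J+1}\Delta_{p,a,l}=D.$$
By (C.1), for a sufficiently large $C_0$,
$$|b_{p,a,0}|+\sum_{l=1}^{J+1}2^{l\alpha/2}|\Delta_{p,a,l}|\le\delta_p:=C_0\{(k/m)^\alpha+2^{J\alpha/2}(p/m)^\alpha\}.\tag{C.2}$$
Since $2^J\le2u\le2k$, we have $\delta_p\le Cp^\alpha(k/m)^\alpha$. Put $\Xi=u|D|+u\delta_{p_0}+u^2/k$.

**Lemma C.2.** *If $H$ is large and $\theta'$ is small enough in terms of $\theta$, then for each fixed $z>0$,*
$$Ee^{z\Xi}\le C_z(2u)^{C_z\theta},$$
*where $C_z$ does not depend on $\theta$ or $\theta'$.*

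*Proof.* The values $y_\nu(t_j)$ in (a) are independent and symmetric about their means. Their variances are bounded, and their means are within $\delta_1=o(1)$ of $S(t_j)$ if $C_0$ is large. Choose $H\ge6B$ so that $e_\nu=y_\nu(t_j)-Ey_\nu(t_j)$ satisfies $\Pr(|e_\nu|<H/2)\ge1/2$.

The function $x\mapsto E\psi(e_\nu-x)$ vanishes at zero and has derivative at most $-1/2$ on $[0,H/2]$. Let $0\le x\le2B$ and $y=S(t_j)+\delta_1+x$. The event $Y>y$ implies $\sum_\nu\psi\{y_\nu(t_j)-y\}\ge0$, whereas each summand has mean at most $-x/2$. The lower tail is treated in the same way. Hoeffding's inequality gives
$$\Pr(|D|>\delta_1+x)\le2\exp\{-kx^2/(8H^2)\},$$
and this is trivial for $x>2B$. Consequently,
$$Ee^{z\Xi}\le C\exp\{C_z(u\delta_{p_0}+u^2/k)\}.$$

By definition, $u^2/k\le\theta\log2u$. Moreover, for $u\le T$,
$$\frac{u(k/m)^\alpha}{\log2u}\le\Big(\frac2{\theta m}\Big)^\alpha\frac{u^{2\alpha+1}}{(\log2u)^{\alpha+1}}\le C\theta^{-\alpha}\theta'^{\,2\alpha+1},$$
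which is at most $\theta$ for small $\theta'$. Finally,
$$u2^{J\alpha/2}(p_0/m)^\alpha\le CT^{1+\alpha}(p_0/m)^\alpha\to0.$$
The claim follows. ∎

The constants multiplying $\Xi$ in the exponents below do not depend on $\theta$ or $\theta'$. We may therefore fix $\theta$, and then $\theta'$, so that for each of them
$$Ee^{C\Xi}\le C'u^{\eta\min(\alpha,1)/8}.\tag{C.3}$$
From now on we also use $k\le Cu^2$.

### Proof of Theorem 1

*Bias.* Since $J\ge1$, each product in (A.1) has at most one factor with $l_a=J$. Thus $Y^*$ occurs at most once, and the factors are independent given $Y$. Writing $|\mathbf l|=\sum_a l_a$ for $\mathbf l\in\{0,\dots,J+1\}^p$, we obtain
$$E(\Pi_p\mid Y)=D^p-\sum_{|\mathbf l|>J}\prod_a\Delta_{p,a,l_a}.$$

If such an $\mathbf l$ has exactly one nonzero entry, that entry is $J+1$. These terms sum to $b^*\sum_a\prod_{a'\ne a}(D-b_{p,a',0})$. By (C.2), $|b^*|\le2^{-J\alpha/2}\delta_p$, so this sum differs from $pb^*D^{p-1}$ by at most
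$$p^22^{-J\alpha/2}\delta_p^2(|D|+\delta_p)^{p-2}.$$
The terms with at least two nonzero entries have a sum bounded by the same quantity. To see this, multiply each by $2^{(|\mathbf l|-J)\alpha/2}\ge1$, select two nonzero positions, and apply (C.2). Hence
$$E(\Pi_p\mid Y)=D^p-pb^*D^{p-1}+\mathcal R_p,\qquad|\mathcal R_p|\le2p^22^{-J\alpha/2}\delta_p^2(|D|+\delta_p)^{p-2},\tag{C.4}$$
with $\mathcal R_0=\mathcal R_1=0$.

Now $X_j-Y=R_j-D$, and $R_j$ is independent of $(Y,\Pi_p)$. Therefore
$$EU_{j,u,p}=E\{g_u^{(p)}(-D)E(\Pi_p\mid Y)\}/p!.$$
By Lemma C.1, the Taylor series of $g_u$ and $g_u'$ at $-D$ converge to these functions at zero. As $g_u$ is even,
$$\sum_{p=0}^\infty\frac{g_u^{(p)}(-D)}{p!}(D^p-pb^*D^{p-1})=g_u(0)-b^*g_u'(0)=g_u(0).$$

The terms of this series with $p>p_0$ contribute at most $C\lambda_uu^{-1-\gamma}2^{-p_0}e^{4\Xi}$, and $2^{-p_0}\le m^{-2\alpha}$. The remainders in (C.4) contribute at most
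$$C\lambda_uu^{-1-\gamma}\,2^{-J\alpha/2}u^2(k/m)^{2\alpha}\sum_{p\ge2}\frac{p^{2+2\alpha}\,\Xi^{p-2}}{p!},$$
and the last sum is at most $Ce^{2\Xi}$. Using (C.3), $2^J\ge u^\eta$, and $\lambda_u\le Cu^{\eta\alpha/8}$, we find
$$\Big|\sum_{p\le p_0}EU_{j,u,p}-g_u(0)\Big|\le Cm^{-2\alpha}u^{4\alpha+1-\gamma-\eta\alpha/4}.$$

Since $m^{-2\alpha}T^{4\alpha+2}\le(\log m)^{2\alpha+2}$, the sum of these bounds over dyadic $u\le T$ is at most
$$Cm^{-2\alpha}\max(1,T^{4\alpha+1-\gamma-\eta\alpha/8})\le C(m^{-2\alpha}+T^{-1-\gamma}).$$
By Lemma C.1, the omitted frequencies contribute at most $C\lambda_TT^{-1-\gamma}$. Finally, $E\ell(R_j)$ equals $V(t_j)$ for $v=1$ and $V(t_j)^2+\sigma_W^2$ for $v=2$. This proves the first two assertions.

*Variance.* Multiply each product in (A.1) by $2^{J-|\mathbf l|}\ge1$. Minkowski's inequality, conditional independence, (C.1), and (C.2) give
$$E(\Pi_p^2\mid Y)^{1/2}\le2^J\prod_a\sum_{l=0}^J2^{-l}E(\hat\Delta_{p,a,l}^2\mid Y)^{1/2}\le2^J\big(|D|+\delta_p+C\sqrt{p/k}\big)^p .$$
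After multiplication by $u^p$, the last power is at most
$$(\Xi+C\sqrt{p\Xi})^p\le(p/20+C\Xi)^p\le(p/20)^pe^{20C\Xi}.$$
Since $p^p\le e^pp!$, it follows from (C.3) that
$$u^p(E\Pi_p^2)^{1/2}/p!\le C4^{-p}u^{3\eta/2}.$$

Fix $u$ and $p$, and write $U_{j,u,p}=\zeta_j+\xi_j$ with $\zeta_j=g_u^{(p)}(-D)\Pi_p/p!$. Lemma C.1 gives
$$(E\xi_j^2)^{1/2}\le C\lambda_u4^{-p}u^{3\eta/2-1/2},\qquad(E\zeta_j^2)^{1/2}\le C\lambda_u4^{-p}u^{3\eta/2-1-\gamma}.$$

The variable $\xi_j$ has mean zero given all errors other than $\varepsilon_j$. If $j<j'\le m/2$, then $\xi_{j'}$ does not involve $\varepsilon_j$, so $E\xi_j\xi_{j'}=0$. The $\xi_j$ with $j>m/2$ are likewise uncorrelated with one another. The variables $\zeta_j$ and $\zeta_{j'}$ are independent when $|j-j'|>C(k+p)$.

The standard deviation of $\sum_jw_jU_{j,u,p}$ is therefore at most
$$C\Big(\sum_jw_j^2\Big)^{1/2}\lambda_u4^{-p}u^{3\eta/2}\big(u^{-1/2}+\sqrt{1+p}\,u^{-\gamma}\big).$$
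This is summable over $p$ and dyadic $u$, because $3\eta/2<\min(\gamma,1/2)$. ∎

### Proof of Theorem 2

*The mean function.* We have $L\le C\log n$. Thus $n<2L+3$ only for bounded $n$, and then the claim is trivial. Otherwise put $e_m=m^{-2\alpha}+\rho_m$.

By (I) and Theorem 1, $N_{i,l}(x)$ has conditional variance at most $C2^l/m$. Its conditional mean is at most $C(2^{-l\beta}+e_m)$ in absolute value. Each group mean therefore has standard deviation at most
$$s_l=C\{(l+1)/n\}^{1/2}\{2^{-l\beta}+e_m+(2^l/m)^{1/2}\}.$$

If the median differs from $EN_{1,l}(x)$ by more than $zs_l$, then so do more than half of the group means. By Chebyshev's inequality this has probability at most $(2/z)^{2l+3}$ for $z\ge1$. For $z\ge4$, the union bound over the $r2^l$ points is at most $r(4/z)^3$. The expected maximum error at level $l$ is thus at most $Cs_l$.

Interpolation at $r$ equispaced points is bounded in the supremum norm, and it reproduces $EN_{1,l}$ on each cell. Summing over levels gives
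$$E\|\hat\mu_V-\mathcal A_LE\hat Z_1\|_\infty\le C\Big\{n^{-1/2}+e_m+\Big(\frac{2^L\log n}{nm}\Big)^{1/2}\Big\}.$$
By (I) and Theorem 1 again, $\|\mathcal A_LE\hat Z_1-\mu_V\|_\infty\le C(2^{-L\beta}+e_m)$. The choice of $L$ gives the bound $Cr_\mu$.

*The white-noise variance.* Given the trajectories, pseudo-responses in different residue classes modulo $r+1$ are independent. By Theorem 1, the expression in braces in (A.2) has conditional mean
$$\sigma_W^2+\Big\{\sum_{j\in\mathcal B_b}d_jV_i(t_j)\Big\}^2+O(m^{-2\alpha}+\rho_m\log m).$$
The middle term is $O(m^{-2\beta})$ by Taylor's theorem.

Fix $i$ and two distinct positions within a block. Let $(\hat Z'_b)_b$ and $(\hat Z''_b)_b$ be the corresponding sequences of pseudo-responses, which are conditionally independent. Conditioning on the first sequence and applying Theorem 1 twice gives, for $|w_b|\le1$,
$$\operatorname{var}_*\Big(\sum_bw_b\hat Z'_b\hat Z''_b\Big)\le C\sum_bE_*(\hat Z_b')^2+C\sum_b(E_*\hat Z_b'')^2\le CM.$$
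The terms in $\hat Q_{ij}$ satisfy the same bound. Hence $\operatorname{var}_*(\hat\sigma_W^2)\le C/(nm)$, which completes the proof. ∎

### Proof of Theorem 3

It suffices to bound the risk below by each term separately. We use Le Cam's inequality: if two laws of the data are within $1/2$ in total variation, the minimax risk is at least a quarter of the distance between the two targets.

We often specify a law through iid errors $R$ with a symmetric density. This means that $V\equiv E\log R^2$ and $\varepsilon=e^{-V/2}R$. In all such cases the $C^\gamma$ norm of the density and $ER^2$ are bounded by constants depending only on $\gamma$. The conditions on $V$ and $\varepsilon$ then hold for $B\ge B_0$.

Let $\varphi$ be the standard normal density. Let $\chi$ be a smooth function supported in $[-1,1]$, with $0\le\chi\le1$ and $\sum_{b\in\mathbb Z}\chi(\cdot-b)\equiv1$.

**Step 1: Two error densities.** For large constants $K_1$ and $K_2$, now let
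$$k=K_1(m^{2\alpha}\log m)^{1/(2\alpha+1)},\qquad\omega=K_2(k\log m)^{1/2}\asymp T_m .$$
Define
$$h_0(x)=\omega^{-\gamma}e^{-kx^2/2}\cos\omega x,\qquad \bar h=\int h_0\varphi,\qquad h=h_0-\bar h,\qquad f_\pm=\varphi\,(1\pm h).$$
Then $0<\bar h\le m^{-K_2^2/4}$. Since $\sqrt k\le\omega$, we have $\|h_0^{(\nu)}\|_\infty\le C_\nu\omega^{\nu-\gamma}$. So $f_\pm$ are symmetric densities whose $C^\gamma$ norms are bounded independently of $K_1$ and $K_2$.

Put $\tau=(k+1)/\omega^2$, which tends to zero. Then
$$\int(\log x^2)^vh_0\varphi\,dx=\frac{\omega^{-1-\gamma}}{\sqrt{2\pi}}\int(\log y^2-2\log\omega)^ve^{-\tau y^2/2}\cos y\,dy .$$
Let $I_v=\int(\log y^2)^ve^{-\tau y^2/2}\cos y\,dy$. Direct calculation shows that $I_0\log^2\omega\to0$ and $\bar h=o(\omega^{-1-\gamma})$.

For $v=1,2$, $I_v$ is the Fourier transform of $(\log y^2)^v$, convolved with the $N(0,\tau)$ density and evaluated at 1. This transform is a tempered distribution that is smooth away from zero, and for $v=1$ its value at 1 is $-2\pi$. Hence $I_1\to-2\pi$ and $I_2=O(1)$.

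It follows that the means of $\log R^2$ under $f_+$ and $f_-$ differ by an amount of exact order $\omega^{-1-\gamma}$. The second moments, and hence the variances, differ by an amount of exact order $\omega^{-1-\gamma}\log\omega$. The two values of $\mu_V$ are thus separated by $c\rho_m$, and those of $\sigma_W^2$ by $c\rho_m\log m$.

**Step 2: The trajectories.** Under both hypotheses take
$$S(t)=\sum_{b=0}^{\lfloor m/k\rfloor+1}s_b\,\chi(mt/k-b),\qquad s_b\ \text{iid } N(0,1/k).$$
With probability at least $1-m^{-A-1}$, we have $\max_b s_b^2\le2(A+3)(\log m)/k$. On this event,
$$\|S\|_{C^\alpha}\le C(m/k)^\alpha\{(\log m)/k\}^{1/2}=CK_1^{-\alpha-1/2}\le1$$
for large $K_1$. Conditioning on the event gives laws in $\mathcal P$, and changes the law of one curve by at most $m^{-A-1}$ in total variation.

Let $P_\pm$ be the laws of $X=(X_1,\dots,X_m)$ for one curve, without this conditioning. As $n\le m^A$, the terms containing $\rho_m$ follow from Le Cam's inequality once we show that
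$$\|P_+-P_-\|_1\le Cm^{-A-1}.\tag{C.5}$$

**Step 3: Reduction to short runs.** In this step and the next, expectations refer to the model in which the $R_j$ are standard normal. Define the cells $\mathcal I_b=\{j:b\le mt_j/k<b+1\}$. Each has at most $2Bk$ elements, and on $\mathcal I_b$ the trajectory involves only $s_b$ and $s_{b+1}$. With $\Lambda_b^\pm=\prod_{j\in\mathcal I_b}\{1\pm h(R_j)\}$,
$$\|P_+-P_-\|_1=E\Big|E\Big(\prod_b\Lambda_b^+-\prod_b\Lambda_b^-\ \Big|\ X\Big)\Big| .$$

We have $Eh(R_j)=0$, $\|h\|_\infty\le2k^{-\gamma/2}$, and $kEh(R_j)^2\le k^{1/2-\gamma}$. Because $\gamma>1/2$, there is $\eta'>0$, depending only on $\alpha$ and $\gamma$, such that $q=m^{-\eta'}$ satisfies
$$\|h\|_\infty\le q^2,\qquad kEh(R_j)^2\le q^4 .\tag{C.6}$$

Write $\Lambda_b^\pm=1-q+q\tilde\Lambda_b^\pm$, so that $E\tilde\Lambda_b^\pm=1$ and $\tilde\Lambda_b^\pm\ge-1/q$. A second-order Taylor expansion and (C.6) give
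$$E\{1\pm h(R_j)\}^{-1/q^2}\le1+C/k,$$
and therefore $E(\Lambda_b^\pm)^{-1/q^2}\le C$. By Markov's inequality,
$$\Pr(\tilde\Lambda_b^\pm<0)=\Pr(\Lambda_b^\pm<1-q)\le Ce^{-1/q}.$$
Thus $E|\tilde\Lambda_b^\pm|\le1+Cq^{-1}e^{-1/q}$. Any product of these variables over distinct cells consequently has $L^1$ norm at most 2.

Mark the cells independently with probability $q$. Then $\prod_b\Lambda_b^\pm$ is the average, over markings, of $\prod_{b\text{ marked}}\tilde\Lambda_b^\pm$. Call a maximal set of consecutive marked cells a run, and fix an integer $L_1\ge(A+2)/\eta'$. Markings with a run of more than $L_1$ cells have probability at most $mq^{L_1}\le m^{-A-1}$. They contribute at most $4m^{-A-1}$ to (C.5).

For any other marking, change the sign from $+$ to $-$ one run at a time. This produces at most $m$ terms of the form $(\Gamma^+-\Gamma^-)\Gamma'$. Here $\Gamma^\pm$ is the product of the $\tilde\Lambda_b^\pm$ over one run, and $\Gamma'$ is a product over the remaining marked cells. It is enough to prove
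$$E\big|E\{(\Gamma^+-\Gamma^-)\Gamma'\mid X\}\big|\le Cm^{-A-2}.\tag{C.7}$$

**Step 4: Cancellation within a run.** For a set $\mathcal E$ of indices in the run, put $h_{\mathcal E}=\prod_{j\in\mathcal E}h(R_j)$. Expanding the products gives
$$\Gamma^+-\Gamma^-=2\sum_{|\mathcal E|\text{ odd}}c_{\mathcal E}h_{\mathcal E},\qquad0<c_{\mathcal E}\le q^{-L_1}.$$
The $h_{\mathcal E}$ are orthogonal. By (C.6), the part of this sum with $|\mathcal E|>L_2$ has $L^2$ norm at most
$$2q^{-L_1}\Big\{\sum_{\nu>L_2}(2BL_1q^4)^\nu\Big\}^{1/2}\le m^{-A-2}$$
for a large fixed $L_2$. This part is independent of $\Gamma'$, so its contribution to (C.7) is at most $2m^{-A-2}$. Neither $L_1$ nor $L_2$ depends on $K_2$.

Suppose that the run consists of the cells $b_1,\dots,b_2$, and let $\bar s$ be the average of $s_{b_1},\dots,s_{b_2+1}$. Let $\mathcal F$ be generated by $X$, the differences $s_b-\bar s$ for $b_1\le b\le b_2+1$, and all the other $s_b$.

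The coefficient of $\bar s$ in $S(t_j)$ lies in $[0,1]$. It equals 1 on the run, and it vanishes outside the run and its two adjacent cells, which are unmarked. This has three consequences:

- $\Gamma'$ is $\mathcal F$-measurable.
- On the run, $R_j=x_j-\bar s$ with $x_j$ $\mathcal F$-measurable.
- Given $\mathcal F$, the variable $\bar s$ is normal with precision at most $(L_1+1)k+2B(L_1+2)k$.

Let $|\mathcal E|\le L_2$ be odd. The product $\prod_{j\in\mathcal E}h_0(x_j-\bar s)$ is an average, over choices of signs, of
$$\omega^{-\gamma|\mathcal E|}\exp\Big\{-\frac k2\sum_{j\in\mathcal E}(x_j-\bar s)^2\Big\}\exp\Big\{\mathrm i\omega\sum_{j\in\mathcal E}\pm(x_j-\bar s)\Big\}.$$
The real factors, multiplied by the conditional density of $\bar s$, equal a constant at most 1 times a normal density of precision at most $Ck$. Since $|\mathcal E|$ is odd, the last factor oscillates in $\bar s$ with frequency at least $\omega$. The conditional expectation is therefore at most $\exp\{-\omega^2/(2Ck)\}$ in absolute value.

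Replacing $h_0$ by $h$ changes the product by at most $L_2\bar h$. Hence
$$|E(h_{\mathcal E}\mid\mathcal F)|\le Cm^{-cK_2^2},$$
with $c$ independent of $K_2$. There are at most $L_2m^{L_2}$ such sets $\mathcal E$. Conditioning first on $\mathcal F$, we see that they contribute at most $Cq^{-L_1}m^{L_2-cK_2^2}$ to (C.7). Taking $K_2$ large proves (C.7), and hence (C.5).

**Step 5: The remaining terms.** These arguments need neither $\gamma>1/2$ nor $n\le m^A$. Let $N$ and $N'$ be standard normal, let $\xi$ and the $\xi_j$ be random signs, and let $\Omega\in\{1,2\}$ have $\Pr(\Omega=2)=1/4$, all independent. Put $v_0=E\log N^2$.

*The term $m^{-2\alpha}$.* Put $y=cm^{-\alpha}$ and $R=\sqrt\Omega N$. Using disjoint rescaled copies of $\chi$, construct $S$ with $S(t_j)=y\xi_j$ and $\|S\|_{C^\alpha}\le1$. This trajectory with errors $R$ gives the same law of the data as $S\equiv0$ with errors $R+y\xi$.

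The function $y\mapsto E\{\log(R+y)^2\}^v$ is even and has a bounded fourth derivative. The first two moments of $\log(R+y\xi)^2$ therefore agree, up to $O(y^4)$, with those of $\log(R+yN')^2$. The latter variable is distributed as $\log(\Omega+y^2)+\log N^2$. So the two values of $\mu_V$ differ by $y^2E\Omega^{-1}+O(y^4)$. The two values of $\sigma_W^2$ differ by $2y^2\operatorname{cov}(\log\Omega,\Omega^{-1})+O(y^4)$. Both leading coefficients are nonzero.

In the remaining cases $S\equiv0$.

*The term $m^{-2\beta}$.* Construct $V$ with $V(t_j)=v_0+cm^{-\beta}\xi_j$, and take $\varepsilon=e^{-v_0/2}N$. The data have the same law as under iid errors $R=e^{cm^{-\beta}\xi/2}N$. The two values of $\sigma_W^2$ differ by $c^2m^{-2\beta}$.

*The term $(nm)^{-1/2}$.* Take $R=\sqrt\Omega N$ and increase $\Pr(\Omega=2)$ by $c(nm)^{-1/2}$. The Kullback–Leibler divergence is at most $Cc^2$, and $\sigma_W^2$ changes by an amount of order $(nm)^{-1/2}$.

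*The term $n^{-1/2}$.* Take $\varepsilon=e^{-v_0/2}N$ and $V_i\equiv v_0+\log\Omega_i$. Increase $\Pr(\Omega_i=2)$ by $cn^{-1/2}$ and argue in the same way.

*The two smoothing terms.* Take $\varepsilon=e^{-v_0/2}N$, and compare $V\equiv v_0$ with
$$V(t)=v_0+cw^\beta\chi\{(t-x)/w\}.$$
If $w=1/(2Bm)$ and $x$ is midway between two adjacent design points, the law of the data is unchanged. This gives $m^{-\beta}$.

Next let $w=\{\log n/(nm)\}^{1/(2\beta+1)}$. We may assume that $w\ge1/m$, since otherwise $w^\beta\le m^{-\beta}$. Choose $M'\asymp1/w$ centers $x$ with disjoint supports. Each alternative has divergence at most $Cc^2nmw^{2\beta+1}=Cc^2\log n$ from the null. For small $c$ this is below $(\log M')/10$, and the targets are pairwise at least $cw^\beta$ apart. Under these two conditions, Fano's lemma (Tsybakov 2009, Theorem 2.5) bounds the risk below by a multiple of $w^\beta$. ∎

### Proof of the Claim in Section 5

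Repeat the construction for the term $m^{-2\alpha}$, but let $R=y^2N$ with probability $(\log m)^{-4}$ and $R=N$ otherwise. The fourth moments of $R$, of $R+y\xi$, and of their log squares are bounded. The two laws of the data again coincide, while the two values of $\mu_V$ differ by
$$(\log m)^{-4}\{2\log(1/y)+O(1)\}+O(y^2)\asymp(\log m)^{-3}.\qquad∎$$
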